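# Stability Requires Conflict: Mixed Equilibria and the Rigidity of Harmonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In harmonic games, Follow-the-Regularized-Leader (FTRL) conserves an energy. This makes the game's center stable for every choice of regularizers, and extrapolation turns stability into convergence. We prove the converse for any number of players. Consider a regular mixed Nash equilibrium whose interaction graph is strongly connected (which is automatic when at most three players mix). It is Lyapunov stable under FTRL for all regularizers *if and only if the game restricted to its support is harmonic*. The same condition characterizes local convergence of extrapolated FTRL, uniformly in the step-size. Thus the weighted Minty inequality, the standard sufficient condition for learning, is also necessary. When it fails, the equilibrium is unstable for an open and dense set of regularizers, at suitable learning rates. Linearization cannot detect this instability. We instead construct the harmonic measure from the Lagrange multipliers of a control problem along a periodic orbit of the dynamics.

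## 1 Introduction

**Background.** Which Nash equilibria can learning sustain? For asymptotic stability under FTRL, the answer is the strict ones [6]. The most that a mixed equilibrium can offer is therefore Lyapunov stability: play that starts nearby stays nearby. This weaker property is the relevant one for optimistic and extra-gradient methods, which follow the FTRL flow and add a small amount of damping.

Harmonic games, the conflicting-interest component in the decomposition of finite games [2, 4], supply stable mixed equilibria with any number of players. In these games FTRL is recurrent and its extrapolated variant converges [13, 14]. Legacci, Mertikopoulos & Pradelski [15] showed that convergence needs no tuning and holds for arbitrary regularizers, even though the equilibrium set can be a non-convex variety. Rates are also available [12, 22]. All these results rest on a weighted Minty inequality, a form of variational stability [16]. They leave open whether this inequality is essential or only a convenient proof device.

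**Our contributions in the context of related work.** We show that it is essential. For regular equilibria with a strongly connected interaction graph, we prove the following.

1. Stability under all regularizers, step-size-uniform convergence of extrapolated FTRL, the local weighted Minty inequality, and harmonicity of the support are equivalent (Theorem 1).
2. Unless the harmonic identity holds with some weights, possibly of both signs, the equilibrium is unstable for generic regularizers (Theorem 2).

No genericity is imposed on the payoffs beyond these two explicit conditions. This matters because harmonic games form a null set, which a statement about almost every game cannot identify.

The closest earlier results concern two players or linearized dynamics. Hofbauer & Hopkins [9] showed that a mixed equilibrium of a bimatrix game is stable under all perturbed best-response dynamics exactly when the game is rescaled zero-sum. So & Ma [20] studied $N$-player equilibria whose linearization has imaginary spectrum for all regularizers, and related this property to Pareto optimality. Example 1 below has that property at every point and is still generically unstable. For the bimatrix replicator dynamics, the question of whether stability forces a rescaled zero-sum structure goes back to Hofbauer [8, 10]. Corollary 1 gives this conclusion for generic regularizers; it makes no claim about any single regularizer, entropy included. Finally, [14] characterizes harmonic games through incompressibility, and [1] gives ordinal conditions for the stability of sets.

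The proof uses Lyapunov's construction of periodic orbits [19], the principle that a formal asymptotic solution signals instability [11], and Pontryagin's needle variations [18]. The new step is to realize joint needle variations of all players through their separate regularizers.

## 2 Basic definitions from game theory

A finite game $\Gamma$ has players $i\in\mathcal N$, finite action sets $\mathcal A_i$, and payoffs $u_i$, extended multilinearly to $\mathcal X=\prod_i\mathcal X_i$, where $\mathcal X_i=\Delta(\mathcal A_i)$. The payoff vector of player $i$ is $v_i(x)=(u_i(\alpha_i;x_{-i}))_{\alpha_i\in\mathcal A_i}$. It does not depend on $x_i$, and it is affine in each $x_j$.

Let $x^*$ be a Nash equilibrium with supports $\mathcal S_i$. Write $\Gamma^*$ for the game restricted to these supports and $\mathcal X^*=\prod_i\Delta(\mathcal S_i)$ for its strategy space. Let $\mathcal N^*$ be the set of players with $|\mathcal S_i|\ge2$. We call $x^*$ *mixed* if $\mathcal N^*\neq\varnothing$.

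Let $\Pi$ be the orthogonal projection onto the tangent space $\mathcal T=\prod_i\mathcal T_i$ of $\mathcal X^*$. The *reduced payoff field* and its Jacobian are
$$V(x)=\Pi v(x^*+x)\quad(x\in\mathcal T),\qquad J=DV(0).$$
Then $V(0)=0$, and the diagonal blocks $J_{ii}$ vanish.

**Definition 1.** The equilibrium $x^*$ is *regular* if every unused action is strictly suboptimal and $J$ is invertible. It is *irreducible* if the directed graph on $\mathcal N^*$, with an edge $i\to j$ whenever $J_{ij}\ne0$, is strongly connected.

Almost every game has only regular equilibria [7]. Regularity implies irreducibility when $|\mathcal N^*|\le3$. Indeed, ordering the strongly connected components makes $J$ block triangular, and a one-player component would give a zero diagonal block.

## 3 Harmonic games and their masses

**Definition 2.** A game is *harmonic* if there are weights $\mu_{i\beta_i}>0$ such that
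$$\sum_i\sum_{\beta_i\in\mathcal A_i}\mu_{i\beta_i}\,[u_i(\alpha)-u_i(\beta_i;\alpha_{-i})]=0\qquad\text{for every action profile }\alpha.$$

Set $m_i=\sum_{\beta_i}\mu_{i\beta_i}$ and $q_i=\mu_i/m_i$. By multilinearity, the definition is equivalent to
$$\sum_i m_i\langle v_i(x),x_i-q_i\rangle=0\quad\text{for all }x,\tag{1}$$
for some positive *masses* $m_i$ and a totally mixed *center* $q$ [13, 15].

Given an equilibrium $x^*$ and real numbers $m_i$, put
$$G_m(x)=\sum_i m_i\langle v_i(x),x_i-x_i^*\rangle .$$
A *signed mass* for $x^*$ is a nonzero $m\in\mathbb R^{\mathcal N^*}$ such that $G_m=0$ on $\mathcal X^*$. We say that $x^*$ satisfies the *local weighted Minty inequality* if
$$G_m\le0\ \text{ near }x^*\text{ in }\mathcal X,\quad\text{for some }m\in(0,\infty)^{\mathcal N}.\tag{WM}$$

**Proposition 1 (Masses).** *Let $x^*$ be a regular, irreducible mixed equilibrium. A signed mass, if one exists, has no zero entry and is unique up to a scalar. Moreover, the following are equivalent: $\Gamma^*$ is harmonic; $x^*$ has a signed mass with positive entries; $x^*$ satisfies* (WM).

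The proof is in Appendix A.1.

## 4 The regularized learning dynamics

A *regularizer* is a continuous, strongly convex function $h_i:\mathcal X_i\to\mathbb R$ that is $C^\infty$ on the relative interior of each face. This includes the entropic and Euclidean regularizers. Its mirror map
$$Q_i(y_i)=\arg\max_{x_i\in\mathcal X_i}\{\langle y_i,x_i\rangle-h_i(x_i)\}$$
is Lipschitz. Using a *learning rate* $\eta_i>0$ means replacing $h_i$ by $h_i/\eta_i$.

Let $\mathcal H$ be the set of profiles $h=(h_i)$. The basic neighborhoods of $h$ consist of the profiles $(h_i+\phi_i)$ with $\phi_i\in C^\infty(\mathcal X_i)$ and $\|\phi_i\|_{C^k}<\varepsilon$.

We consider the continuous-time dynamics
$$\dot y=v(x),\qquad x=Q(y),\tag{FTRL}$$
and the constant-step, extra-gradient instance of the template of [13, 15]:
$$y_{t+1/2}=y_t+\gamma v(x_t),\qquad y_{t+1}=y_t+\gamma v(x_{t+1/2}),\qquad x_s=Q(y_s).\tag{FTRL+}$$

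**Definition 3.** The point $x^*$ is *stable* under (FTRL) if, for every neighborhood $\mathcal U$ of $x^*$, there is a neighborhood $\mathcal U'$ such that $x(0)\in\mathcal U'$ implies $x(t)\in\mathcal U$ for all $t\ge0$.

It is *uniformly attracting* under (FTRL+) if, for every $\mathcal U$, there are $\mathcal U'$ and $\gamma_0>0$ with the following property. Whenever $0<\gamma\le\gamma_0$ and $x_1\in\mathcal U'$, the iterates $x_1,x_2,\dots$ remain in $\mathcal U$ and converge to $x^*$.

## 5 Stability forces harmonicity

Our main result is the following.

**Theorem 1 (Harmonic rigidity).** *Let $x^*$ be a regular, irreducible mixed Nash equilibrium of a finite game. The following are equivalent.*

*(a) The restricted game $\Gamma^*$ is harmonic.*

*(b) $x^*$ satisfies* (WM).

*(c) $x^*$ is uniformly attracting under* (FTRL+) *for every $h\in\mathcal H$.*

*(d) $x^*$ is stable under* (FTRL) *for every $h\in\mathcal H$.*

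*(e) For all $h$ in a dense subset of some nonempty open subset of $\mathcal H$, the point $x^*$ is stable under* (FTRL) *at all learning rates.*

In particular, stability near one point forces a linear identity at every action profile of the support. It therefore forces a conservation law on the whole face $\mathcal X^*$.

The substantial implication is (e)⇒(a). It follows from a description of how stability fails.

**Theorem 2 (Instability).** *Let $x^*$ be as in Theorem 1, and suppose that $\Gamma^*$ is not harmonic.*

*(i) If $x^*$ has no signed mass, it is unstable under* (FTRL) *for every $h$ in an open and dense subset of $\mathcal H$.*

*(ii) If $x^*$ has a signed mass, then for every $h\in\mathcal H$ it is linearly unstable at some learning rates. If only two players mix, this holds at all learning rates.*

*Sketch of proof.* Part (ii) is linear algebra. In part (i), the difficult case is a purely imaginary spectrum. The fastest oscillation then has a sequence of Lyapunov coefficients, and a nonzero coefficient causes instability (Appendix C).

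Suppose that all coefficients vanish for all higher-order changes of the regularizers. Then a periodic orbit survives a large class of perturbations. We choose perturbations under which all players deviate simultaneously for a very short time. Since mirror maps are gradients, these deviations obey one scalar constraint per player. Survival of the orbit says that a linear functional of the resulting displacement vanishes under these constraints. The Lagrange multipliers of this statement form a signed mass (Appendix D). ∎

For two players, a positive signed mass means $m_1J_{12}=-m_2J_{21}^\top$. Equivalently, $\Gamma^*$ is *rescaled zero-sum*: it becomes zero-sum after multiplying each payoff by a positive constant and adding a function of the opponent's action.

**Corollary 1 (Two players).** *A regular mixed equilibrium of a bimatrix game is stable under* (FTRL) *for every $h$ if $\Gamma^*$ is rescaled zero-sum. Otherwise it is unstable for an open and dense set of $h$.*

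## 6 Examples

In both examples each player has two actions. Strategies are written $x_i\in[-1,1]$, payoffs are $u_i=x_iV_i(x)$, and $x^*=0$.

**Example 1 (Linearization is insufficient).** Take four players with
$$V(x)=(2x_3+x_4,\ \ x_3+x_4,\ \ -bx_1-x_2,\ \ -x_1-x_2),\qquad b>1.$$
The equilibrium is regular and irreducible. For any regularizers, the squared eigenvalues of the linearized dynamics are the eigenvalues of
$$-\begin{pmatrix}2&1\\1&1\end{pmatrix}K\begin{pmatrix}b&1\\1&1\end{pmatrix}K',$$
where $K,K'$ are positive diagonal matrices. The product after the minus sign has positive entries and positive determinant, so it has two distinct positive eigenvalues. Hence the linearization has simple imaginary spectrum for *all* regularizers and learning rates.

A signed mass requires $m_1=m_4=m_2=m_3$ and $2m_1=bm_3$. Thus $x^*$ is always stable if $b=2$, and generically unstable otherwise.

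For $b=2$ and $\varepsilon\neq0$, adding $\varepsilon x_2x_3$ to $V_1$ makes $x^*$ generically unstable without changing $J$. Also adding $-\varepsilon x_1x_3$ to $V_2$ restores stability for all regularizers.

**Example 2 (Regularity is needed).** Take $V(x)=(x_2+x_3+x_2x_3,\,-x_1,\,-x_1)$. This game is not harmonic, because the coefficient of $x_1x_2x_3$ in (1) is $m_1$. Write the local mirror maps as $x_i=g_i'(y_i)$, with $g_i'(0)=0$. The dynamics conserve $c=y_2-y_3$ and
$$I=g_1(y_1)+\int_0^{y_2}V_1\big(g_2'(s),g_3'(s-c)\big)\,ds.$$
For large $C$, the function $I+Cc^2$ has a nondegenerate minimum at $0$. So this irreducible but non-regular equilibrium is stable for all regularizers.

## 7 Concluding remarks

At regular irreducible equilibria, harmonic supports are the exact range of regularizer-independent stability. Local guarantees that hold for arbitrary regularizers, uniformly in small step-sizes, cannot be extended to a larger class of such equilibria.

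Two questions remain. First, we do not know whether irreducibility is needed in (d)⇒(a). When one pair of players drives another without feedback, Moser's twist theorem [17] suggests that it is needed in (e)⇒(a). Second, Example 2 shows that non-regular equilibria require a different classification. These include the centers of odd-dimensional harmonic games, whose equilibrium sets were studied in [15].

# Appendices

## A Masses, faces, and sufficiency

### A.1 Proof of Proposition 1

Let $m$ be a signed mass. The quadratic terms of $G_m=0$ at $x^*$ give
$$m_iJ_{ij}+m_jJ_{ji}^\top=0.\tag{A.1}$$
If $m_i\ne0$ and $i\to j$, then $m_j\ne0$. By irreducibility, no entry of $m$ vanishes. Two independent signed masses would have a nonzero combination with a zero entry, so $m$ is unique up to a scalar.

A positive signed mass makes $\Gamma^*$ harmonic by (1). Conversely, suppose that $\Gamma^*$ satisfies (1). Differentiating at $x^*$ along $\mathcal T$ gives $J^\top\big(m_i(x_i^*-q_i)\big)_i=0$. Hence $q=x^*$, and $m$ is a positive signed mass.

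Given a positive signed mass, assign mass $1$ to the players who do not mix. For $x$ near $x^*$, obtain $\hat x\in\mathcal X^*$ by moving the probability of each player's unused actions to one fixed used action. Let $\pi(x)$ be the total probability moved. We have $\nabla G_m(x^*)=(m_iv_i(x^*))_i$, and unused actions are strictly suboptimal. Therefore
$$G_m(x)=G_m(x)-G_m(\hat x)\le-c\,\pi(x)$$
near $x^*$, for some $c>0$. This is (WM).

Finally, $G_m$ is affine in each player's strategy, so its Laplacian on $\mathcal X^*$ vanishes. Under (WM) it has an interior local maximum at $x^*$, with value $0$. By the maximum principle it vanishes on $\mathcal X^*$. ∎

### A.2 Restriction to the support

Let $Q^*$ be the mirror map of $h$ restricted to $\mathcal X^*$.

**Lemma A.1.** *Suppose that $\Pi y^n\to z$, and that the scores of unused actions tend to $-\infty$ relative to those of used actions. Then $Q(y^n)\to Q^*(z)$. Consequently, if $x^*$ is stable in $\Gamma$, it is stable in $\Gamma^*$.*

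*Proof.* Add constants so that the used coordinates of $y^n$ are those of $\Pi y^n$. Comparison with $Q^*(z)$ shows that the maximum defining $Q(y^n)$ is bounded below. Thus the probability of unused actions tends to zero. Dropping their nonpositive contribution in the same comparison shows that every limit point solves the problem defining $Q^*(z)$.

Now let $z(t)$ solve $\dot z=\Pi v(Q^*(z))$. Start $y^n$ at $z(0)$, with unused scores $-n$. The curves $\Pi y^n$ are uniformly Lipschitz. By the first claim and dominated convergence, each locally uniform limit solves the same initial value problem as $z$. Hence $Q(y^n(t))\to Q^*(z(t))$ for every $t$, and stability passes to the limit. ∎

### A.3 Sufficiency

The following is a local form of the energy argument in [13, 15].

**Lemma A.2.** *If $x^*$ is regular and satisfies* (WM)*, it is uniformly attracting under* (FTRL+) *for every $h$.*

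*Proof.* Let $F_i(p,y)=h_i(p)+h_i^*(y)-\langle y,p\rangle$ be the Fenchel coupling, and put $E(y)=\sum_im_iF_i(x_i^*,y_i)$. Strong convexity gives $F_i(p,y)\ge c|Q_i(y)-p|^2$.

If $x=Q(y)$ is near $x^*$, then $2x_i-x_i^*\in\mathcal X_i$, and optimality of $x_i$ yields
$$F_i(x_i^*,y_i)\le h_i(x_i^*)-2h_i(x_i)+h_i(2x_i-x_i^*).$$
So $E(y)$ is small exactly when $Q(y)$ is close to $x^*$.

Denote the states at times $t,t+\frac12,t+1$ by $y,y',y^+$, and likewise for $x$. Expanding the definitions gives
$$\begin{aligned}F_i(x_i^*,y_i^+)-F_i(x_i^*,y_i)={}&\gamma\langle v_i(x'),x_i'-x_i^*\rangle+\gamma\langle v_i(x')-v_i(x),x_i^+-x_i'\rangle\\&-F_i(x_i^+,y_i')-F_i(x_i',y_i).\end{aligned}$$
Since $v$ is Lipschitz, for small $\gamma$ we obtain
$$E(y^+)\le E(y)+\gamma G_m(x')-c'|x'-x|^2.$$
Also $|x'-x|=O(\gamma)$. If $E(y_1)$ and $\gamma_0$ are small, induction using (WM) shows that $E(y_t)$ is nonincreasing. Hence the iterates stay near $x^*$, and $|x_{t+1/2}-x_t|\to0$.

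Since $h_i^*(y_i)\ge\max_\alpha y_{i\alpha}-\max h_i$, bounded energy makes $\Pi y_t$ bounded. The relative scores of unused actions decrease linearly. Consider a subsequence with $\Pi y_t\to z$. By Lemma A.1, its iterates converge to
$$\bar x=Q^*(z)=Q^*(z+\gamma\Pi v(\bar x)).$$
As $\bar x\in\operatorname{ri}\mathcal X^*$, both arguments of $Q^*$ equal the gradient of the restricted regularizer at $\bar x$. So $\Pi v(\bar x)=0$. Since $J$ is invertible and $\bar x$ is near $x^*$, we get $\bar x=x^*$. ∎

### A.4 Local coordinates

By Lemma A.1, it suffices to prove instability in $\Gamma^*$. From now on we discard the players who do not mix, number the others $1,\dots,N$, and identify $\mathcal T_i$ with $\mathbb R^{d_i}$. Put $d=\sum_i d_i$.

Translate strategies and scores so that the equilibrium is at $0$. Locally, (FTRL) becomes
$$\dot y=f(y):=V(\nabla g(y)),\qquad g(y)=\sum_ig_i(y_i),\tag{A.2}$$
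where $g_i$ is the local Legendre transform of $h_i$, normalized by $g_i(0)=0$.

The field $f$ is divergence-free, because $f_i$ does not depend on $y_i$. Its linear part is $JH^{-1}$, where $H=\operatorname{diag}(H_i)$ collects the positive definite Hessians of the restricted regularizers.

The change $x_i\mapsto H_i^{1/2}x_i$, $y_i\mapsto H_i^{-1/2}y_i$, $V_i\mapsto H_i^{-1/2}V_i$ makes $H=I$. It preserves regularity, irreducibility, and signed masses.

## B Generic Hessians

For scalar blocks, the simplicity assertion below is due to [5].

**Lemma B.1.** *For a dense set of positive definite block-diagonal $H$, the matrix $JH^{-1}$ has simple spectrum, and every eigenvector $\xi$ has $\xi_i\ne0$ for all $i$.*

*Proof.* Consider $P(H)=\det(H-J)$ on the space of complex symmetric block-diagonal matrices.

*Step 1: $P$ is irreducible.* Suppose $P=P_1P_2$ with nonconstant factors. The top homogeneous part of $P$ is $\prod_i\det H_i$, and the determinant of a generic symmetric matrix is irreducible. So the top part of $P_1$ is a multiple of $\prod_{i\in S}\det H_i$, for a nonempty proper set $S$ of players.

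Since $P$ has degree $d_i$ in $H_i$, the factor $P_1$ involves only the blocks in $S$, and $P_2$ only those in $S^c$. Set $K=H^{-1}$. It follows that no monomial of
$$\log\det(I-KJ)=-\sum_{k\ge1}\tfrac1k\operatorname{tr}\big[(KJ)^k\big]\tag{B.1}$$
involves blocks from both $S$ and $S^c$.

By irreducibility of $x^*$, some directed cycle meets both sets. Choose a shortest one, of length $k$. Any chord closes a shorter cycle, which must lie within $S$ or within $S^c$.

We claim that no other directed cycle has the same vertex set. Such a cycle must use an edge between the two sets, and this edge cannot be a chord. Label the original cycle $1\to\dots\to k\to1$ so that this edge is $k\to1$. Every chord then decreases the label. The only path from $1$ to $k$ with $k-1$ edges on these vertices is therefore the original one. This proves the claim.

Put $K_i=t_ia_ia_i^\top$. The coefficient of $t_1\cdots t_k$ in (B.1) is $-\prod_{i=1}^k\langle a_i,J_{i,i+1}a_{i+1}\rangle$, with indices modulo $k$. This is nonzero for generic $a_i$, a contradiction.

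*Step 2: the spectrum.* Let $I_i$ be the projection onto block $i$. Consider the nonzero polynomials
$$R_0(H)=\partial_sP(sH)|_{s=1},\qquad R_i(H)=\partial_sP(H+sI_i)|_{s=0}.$$
None is divisible by $P$. For $i\ge1$ the degree is too small. For $R_0$ the degrees agree, but $R_0(0)=0\ne P(0)$.

Thus each set $\{P=R_i=0\}$ has codimension at least two. The cones over these sets lie in a proper algebraic subset. Take a positive definite $H$ outside it; such $H$ are dense.

If $\lambda$ is an eigenvalue of $JH^{-1}$, then $\lambda\ne0$ and $P(\lambda H)=0$. The inequality $R_0(\lambda H)\ne0$ says that $\lambda$ is simple. The inequality $R_i(\lambda H)\ne0$ says that $\operatorname{tr}(I_i\operatorname{adj}(\lambda H-J))\ne0$. The columns of this adjugate are multiples of $H^{-1}\xi$, so $\xi_i\ne0$. ∎

## C Lyapunov coefficients and instability

Let $f$ be a smooth field with $f(0)=0$. Call $f$ *elliptic* if $A=Df(0)$ has simple, nonzero, purely imaginary eigenvalues. Rescale time so that those of largest modulus are $\pm\mathrm i$, and fix an eigenvector $\xi$ with $A\xi=\mathrm i\xi$.

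There are formal series $Y(z)=\operatorname{Re}(z\xi)+\cdots$ in $(z,\bar z)$, with real values, and $\omega(s)=\mathrm i+\sum_{k\ge1}\omega_ks^k$, such that
$$f(Y)=z\,\omega(|z|^2)\,\partial_zY+\bar z\,\overline{\omega(|z|^2)}\,\partial_{\bar z}Y.\tag{C.1}$$
Indeed, the coefficient $Y_{ab}$ of $z^a\bar z^b$ is found recursively by inverting $\mathrm i(a-b)-A$. This is possible unless $a-b=\pm1$. For $a=b+1$, choose $\omega_b$ to cancel the $\xi$-component of the equation, and take $Y_{ab}$ with no $\xi$-component. The remaining case is its conjugate.

The *Lyapunov coefficients* are $L_k=\operatorname{Re}\omega_k$. Each depends continuously on $\xi$ and on the $(2k+1)$-jet of $f$. For fixed $A$ and $\xi$, it is a polynomial in the higher Taylor coefficients of $f$.

We use the following classical theorem [3, 21].

**Hukuhara–Turrittin theorem.** *Let $\hat B(r)$ be a $d\times d$ matrix of formal Laurent series. For some integer $p\ge1$, a substitution in $GL_d(\mathbb C((r^{1/p})))$ transforms $du/dr=\hat Bu$ into $du/dr=(\mathsf q'(r)+C/r)u$. Here $\mathsf q$ is diagonal, its entries are polynomials in $r^{-1/p}$ without constant term, and $C$ is a constant matrix commuting with $\mathsf q$.*

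**Lemma C.1.** *If $f$ is elliptic and divergence-free, and some $L_k\neq0$, then $0$ is unstable.*

*Proof.* Let $k$ be minimal. After possibly replacing $f$ by $-f$, assume $L_k<0$. We first construct a nonconstant orbit converging to $0$. Call a function *negligible* if it is $O(t^{-n})$ for every $n$.

*Step 1: an approximate orbit.* By Borel's lemma, realize $Y$ and $\omega$ as smooth functions. A small nonzero solution $z=re^{\mathrm i\theta}$ of $\dot z=z\omega(|z|^2)$ satisfies
$$\dot r=L_kr^{2k+1}+\cdots,\qquad\dot\theta=1+O(r^2),\qquad r\asymp t^{-1/(2k)}.$$
By (C.1), $\hat y(t)=Y(z(t))$ solves $\dot y=f(y)$ up to a negligible error.

*Step 2: the linearized equation.* The matrix $B(t)=Df(\hat y(t))$ has an expansion $A+\sum_{n\geq1}r^nB_n(\theta)$, with trigonometric polynomial coefficients. Diagonalize $A=\operatorname{diag}(\mathrm i\nu_a)$, and apply the substitution $\operatorname{diag}(e^{\mathrm i\lfloor\nu_a\rfloor\theta})$ to $\dot u=Bu$. The new leading matrix $A_0$ has spectrum in $\mathrm i[0,1)$.

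Hence $\partial_\theta-[A_0,\cdot\,]$ is invertible on trigonometric polynomials of mean zero. A substitution $I+r^nP_n(\theta)$ changes the coefficient of $r^n$ by $[A_0,P_n]-\partial_\theta P_n$, and leaves lower orders unchanged. Successive substitutions thus remove $\theta$ to all orders. Dividing by $\dot r$ gives a formal Laurent system in $r$, to which the Hukuhara–Turrittin theorem applies.

Realize the formal substitutions by Borel's lemma, and compose them with $r^C$. We obtain a matrix $U(t)$ with $|U|,|U^{-1}|\le t^b$ for some $b>0$ and large $t$, such that
$$U^{-1}(BU-\dot U)=\operatorname{diag}(\dot{\mathsf q}_a)+\text{negligible terms}.$$
Here $\mathsf q_a$ is evaluated at $r(t)$.

*Step 3: correction.* The curve $y=\hat y+\operatorname{Re}(Uw)$ is an exact orbit if
$$\dot w_a=\dot{\mathsf q}_aw_a+\mathcal R_a(t,w),$$
where $\mathcal R$ is a negligible linear term plus
$$U^{-1}\big[f(\hat y+\operatorname{Re}(Uw))-\dot{\hat y}-B\operatorname{Re}(Uw)\big].$$
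Put $n=3b+2$. Then $\mathcal R(t,0)$ is negligible. On $|w|\le t^{-n}$, the Lipschitz constant of $\mathcal R(t,\cdot)$ is $O(t^{3b-n})=O(t^{-2})$.

Each $\operatorname{Re}\dot{\mathsf q}_a$ is either zero, or eventually of constant sign and of order $t^{\kappa-1}$ with $\kappa>0$. So $t^n|e^{\mathsf q_a}|$ is monotone for $t\ge t_*$, if $t_*$ is large. Consider the equations
$$w_a(t)=\int^te^{\mathsf q_a(t)-\mathsf q_a(s)}\,\mathcal R_a(s,w(s))\,ds,$$
with lower limit $\infty$ in the increasing case and $t_*$ in the decreasing case. In both cases the kernel has modulus at most $(s/t)^n$.

For large $t_*$, the right side is a contraction of the unit ball of the norm $\sup_{t\ge t_*}t^n|w(t)|$. Its fixed point satisfies $|Uw|=O(t^{-2})=o(r)$. Thus $y(t)\ne0$ and $y(t)\to0$.

*Step 4: instability.* The original field has a point $y_0\ne0$ whose orbit tends to $0$ in backward or forward time. The backward case contradicts stability directly.

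In the forward case, stability would provide a bounded, open, forward-invariant neighborhood $\mathcal O$ of $0$ whose closure misses $y_0$. Choose a small ball $\mathcal B$ around $y_0$, disjoint from $\mathcal O$, that the flow carries into $\mathcal O$ at some time $T$. The time-$T$ map sends $\mathcal B\cup\mathcal O$ injectively into $\mathcal O$. This contradicts conservation of volume. ∎

## D From vanishing coefficients to masses

In this appendix $H=I$ and $J$ is elliptic, with eigenvalues of largest modulus $\pm\mathrm i$. We assume $J\xi=\mathrm i\xi$ with $\xi_i\ne0$ for all $i$. Pairings are extended bilinearly to complex vectors.

Let $\Psi$ be the space of sums $\psi(y)=\sum_i\psi_i(y_i)$ of smooth functions with $\psi_i=O(|y_i|^3)$ at $0$. Define
$$V^\rho(x)=V(\rho x)/\rho,\qquad V^0(x)=Jx,\qquad f_{\rho,\psi}(y)=V^\rho(y+\nabla\psi(y)).$$

**Proposition D.1.** *Suppose that all Lyapunov coefficients of $f_{1,\psi}$ vanish for every polynomial $\psi\in\Psi$. Then a signed mass exists.*

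We assume this hypothesis throughout the appendix. It is a family of polynomial identities, so $\frac12|y|^2+\psi$ need not be convex in the argument below.

### D.1 Persistence of a periodic orbit

Let $y^\circ(t)=\operatorname{Re}(e^{\mathrm it}\xi)$ and $\mathsf e=\operatorname{Re}\xi$. Since $\xi_i\neq0$, we can choose $a_i\in\mathbb R^{d_i}$ with
$$s_i^\circ(t):=\langle a_i,y_i^\circ(t)\rangle=\cos(t-\theta_i),\qquad\theta_i\in[0,\pi).$$
Choose $t_0\in(0,2\pi)$ such that $c_i=s_i^\circ(t_0)\notin\{0,\pm1,s_i^\circ(0)\}$ for all $i$. On $[0,2\pi]$, the function $s_i^\circ$ crosses the level $c_i$ exactly twice, at $t_0$ and at a *second crossing time* $t_i\in(0,2\pi)$. Both crossings are transversal, and $|t_i-t_0|\ne\pi$.

Let $W$ be the real $J$-invariant complement of the plane of $y^\circ$. For a field $f$ with flow $\Phi^f$, define
$$S_f(T,w,\lambda)=\Phi_T^f(\mathsf e+w)-(1+\lambda)\mathsf e-w,\qquad w\in W.$$
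The map $S_J$ vanishes at $(2\pi,0,0)$. Its derivative there is
$$(\tau,w,\lambda)\mapsto\tau J\mathsf e+(e^{2\pi J}-I)w-\lambda\mathsf e.$$
This is invertible, because the eigenvalues of $J$ on $W$ have modulus in $(0,1)$.

Fix a closed ball $\mathcal K$ whose interior contains $e^{tJ}(\mathsf e+w)$ for $|w|\le1$ and $t\in[0,7]$. Choose $r_0>0$ small, and then $\varepsilon>0$ much smaller. Call $f$ *admissible* if
$$\sup_{\mathcal K}|f(y)-Jy|<\varepsilon,\qquad\sup_{|w|\le r_0}\int_0^7\big\|Df(\Phi^f_t(\mathsf e+w))-J\big\|\,dt<\varepsilon.\tag{D.1}$$

The first inequality alone makes these orbits $C^1$-close to $y^\circ$. We take $r_0$ and $\varepsilon$ so small that the crossing pattern above persists for nearby levels and nearby $a_i$, with crossing speeds bounded below.

By Grönwall's inequality, $S_f$ is $O(\varepsilon)$-close to $S_J$ in $C^1$ on the ball of radius $r_0$ around $(2\pi,0,0)$. The inverse function theorem gives a unique zero $\mathsf z_f$ in this ball. It is interior and nondegenerate, and
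$$|\mathsf z-\mathsf z_f|\le C|S_f(\mathsf z)|\tag{D.2}$$
throughout the ball, with $C$ independent of $f$.

The $\lambda$-coordinate of $\mathsf z_f$ is the *defect* $\Lambda(f)$. If it vanishes, $\mathsf z_f$ describes a periodic orbit. Admissibility is open, and $\Lambda$ is continuous, in the $C^1$ topology. Along polynomial families of polynomial fields, $\Lambda$ is analytic.

Call $(\rho,\psi)$ *reachable* if it is joined to $(0,0)$ by a polygonal path in $\mathbb R\times\Psi$ along which the fields are admissible.

**Lemma D.2.** *If $(\rho,\psi)$ is reachable, then $\Lambda(f_{\rho,\psi})=0$.*

*Proof.* First let $\psi$ be a polynomial, and put $\psi^\sigma(y)=\sigma^{-2}\psi(\sigma y)$. Then
$$f_{\sigma,\psi^\sigma}(y)=f_{1,\psi}(\sigma y)/\sigma.$$
Realize the series in (C.1) for $f_{1,\psi}$ by smooth functions, with $\omega$ purely imaginary. The curves $t\mapsto Y(ze^{\omega(|z|^2)t})$ are periodic, and they solve the equation up to $O(|z|^n)$ for every $n$.

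Choose $z=\sigma+O(\sigma^2)$ such that $Y(z)\in\sigma\mathsf e+W$. After division by $\sigma$, inequality (D.2) gives $\Lambda(f_{\sigma,\psi^\sigma})=O(\sigma^n)$ for every $n$. This function is analytic in $\sigma$, so it vanishes near $0$.

Now bound the degree of the polynomials, and take a small admissible box of parameters $(\rho,\chi)$ around $(0,0)$. For $\rho\ne0$, the curve $s\mapsto(s\rho,\chi^s)$, $0\le s\le1$, stays in the box. It has the preceding form with $\psi=\chi^{1/\rho}$. Hence $\Lambda=0$ on the box. By analyticity, $\Lambda=0$ on the whole connected component of admissible parameters.

Finally, approximate the vertices of a general admissible path in $C^2(\mathcal K)$ by polynomials in $\Psi$. By compactness the path remains admissible, and continuity of $\Lambda$ completes the proof. ∎

### D.2 Separating the second crossings

For a reachable pair, let $\bar y$ be its periodic orbit and put $s_i(t)=\langle a_i,\bar y_i(t)\rangle$. We again write $t_i$ for the other time in one period at which $s_i=s_i(t_0)$.

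**Lemma D.3.** *There is a reachable pair with $\rho>0$ for which $t_1,\dots,t_N$ are distinct.*

*Proof.* At $(0,0)$, we have $t_i=t_j$ only if $\theta_i=\theta_j$. Fix such a pair $i\ne j$. View $a_i$ and $a_j$ as vectors of $\mathbb R^d$, and put $\beta=J^\top(a_i-a_j)$. Then $\beta\ne0$ and $\langle\beta,\xi\rangle=0$.

Differentiate along $(0,\epsilon\psi)$ at $\epsilon=0$. The variation $u(t)$ of the periodic orbit solves
$$\dot u=Ju+J\nabla\psi(y^\circ).$$
Its $W$-component $u_W$ is $2\pi$-periodic, because a change of period contributes only along $J\mathsf e$. Thus $u_W$ is the convolution of $\nabla\psi(y^\circ)$ with a bounded periodic kernel.

Differentiating $s_i(t_i)=s_i(t_0)$ and its analogue for $j$ gives
$$\dot s_i^\circ(t_i)\,\partial_\epsilon(t_i-t_j)=\int_{t_i}^{t_0}\langle\beta,u_W+\nabla\psi(y^\circ)\rangle\,dt=\pm\int_0^{2\pi}\langle\kappa+\beta\mathbf 1_I,\nabla\psi(y^\circ)\rangle\,dt.$$
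Here $I$ is the interval between $t_0$ and $t_i$, and $\kappa$ is continuous, periodic, and independent of $\psi$.

We show that this linear functional of $\psi$ is nonzero. Choose a player $k$ and $a\in\mathbb R^{d_k}$ with $\langle a,\beta_k\rangle\ne0$ and $|\langle a,\xi_k\rangle|=1$. Take
$$\nabla\psi=a\,\varphi(\langle a,y_k\rangle),\qquad\varphi\in C_c^\infty((-1,1)\setminus\{0\}).$$
The last integral becomes
$$\int_{-1}^1\varphi(c)\,\frac{\kappa_0(c)+\langle a,\beta_k\rangle\,n(c)}{\sqrt{1-c^2}}\,dc,$$
where $\kappa_0$ is continuous and $n(c)$ counts the $t\in I$ with $\langle a,y_k^\circ(t)\rangle=c$.

If this vanished for all $\varphi$, the integer-valued step function $n$ would be constant almost everywhere. Then
$$|I|=\int_{-1}^1\frac{n(c)\,dc}{\sqrt{1-c^2}}\in\pi\mathbb Z,$$
contrary to the choice of $t_0$.

Choose $\psi$ outside the kernels of these finitely many functionals. Take $\epsilon>0$ small, and then $\rho>0$ small. ∎

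### D.3 Needle variations

Fix the pair from Lemma D.3. Write $f=f_{\rho,\psi}$ and $\mathsf z_f=(\bar T,\bar w,0)$, and put
$$\bar x=\bar y(t_0)+\nabla\psi(\bar y(t_0)),\qquad\nu=V^\rho(\bar x).$$
Then $\langle a_i,\nu_i\rangle=\dot s_i(t_0)\ne0$. The crossing properties, including the distinctness of the $t_i$, hold for all $a=(a_i)$ in an open set $\mathcal O\subset\mathbb R^d$.

Let $M=D\Phi^f_{\bar T-t_0}(\bar y(t_0))$. For $\Delta\in\mathbb R^d$, define $\mathsf z_\Delta=(\tau_\Delta,w_\Delta,\lambda_\Delta)$ by
$$DS_f(\mathsf z_f)\,\mathsf z_\Delta=-M\Delta.$$
Both matrices are invertible, so $\lambda_\Delta=\langle p,\Delta\rangle$ for a vector $p\ne0$. This vector does not depend on $a\in\mathcal O$. It measures the defect caused by a small displacement at time $t_0$.

For $a\in\mathcal O$ and $\zeta\in\mathbb R^N$, write $\zeta a=(\zeta_ia_i)_i$, and set
$$R(\zeta)=V^\rho(\bar x+\zeta a)-\nu,\qquad C_i(\zeta)=\zeta_i\,\langle a_i,V_i^\rho(\bar x+\zeta a)\rangle.$$

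**Lemma D.4.** *Let $\zeta\in C_c^\infty((0,1);\mathbb R^N)$ be sufficiently small in $C^1$. If $\int C_i(\zeta(\tau))\,d\tau=0$ for all $i$, then $\int\langle p,R(\zeta(\tau))\rangle\,d\tau=0$.*

*Proof.* Extend $\zeta$ by zero, and put $\Delta=\int R(\zeta(\tau))\,d\tau$.

*Step 1: the perturbation.* The function
$$\sigma_i(\tau)=\int_0^\tau\langle a_i,V_i^\rho(\bar x+\zeta(\tau')a)\rangle\,d\tau'$$
is a diffeomorphism of $\mathbb R$. Let $\varphi_i=\zeta_i\circ\sigma_i^{-1}$. It is compactly supported and small in $C^1$, and
$$\int\varphi_i=\pm\int C_i(\zeta)\,d\tau=0.\tag{D.3}$$

For small $\delta>0$, let $y^\delta$ be the orbit of $f$ starting at $\mathsf e+\bar w+\delta w_\Delta$. Put $c_i^\delta=\langle a_i,y_i^\delta(t_0)\rangle$, and define $\chi^\delta$ by $\chi^\delta_i(0)=0$ and
$$\nabla\chi_i^\delta(y_i)=a_i\,\varphi_i\!\left(\frac{\langle a_i,y_i\rangle-c_i^\delta}{\delta}\right).$$
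This gradient is supported in a slab of width $O(\delta)$ that avoids the origin, so $\chi^\delta\in\Psi$. Let $f^\delta=f_{\rho,\psi+\chi^\delta}$.

*Step 2: reachability.* For $0\le s\le1$, the field $f_{\rho,\psi+s\chi^\delta}$ differs from $f$ by $O(\|\zeta\|_\infty)$. So the first inequality in (D.1) holds, and its orbits spend time $O(\delta)$ in the slabs.

Its derivative equals $Df$ outside the slabs, and differs from $Df$ by $O(\|\zeta\|_{C^1}/\delta)$ inside them. Hence the second inequality in (D.1) also holds for small $\zeta$, uniformly in $s$ and small $\delta$. By Lemma D.2,
$$\Lambda(f^\delta)=0.\tag{D.4}$$

*Step 3: the second crossings.* Let $\tilde y$ be the orbit of $f^\delta$ with $\tilde y(0)=y^\delta(0)$. It stays within $O(\delta)$ of $\bar y$. Up to time $\bar T+O(\delta)$, it meets the slab of player $i$ only in windows of length $O(\delta)$ around $t_0$ and $t_i$.

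Near $t_i$, only the perturbation of player $i$ is active. Since $V_i^\rho$ does not depend on $x_i$, the slab is crossed at speed $\dot s_i(t_i)+O(\delta)$. Since $V^\rho$ is affine in $x_i$, the difference $f^\delta-f$ equals $\varphi_i(\cdot)$ times a vector that is constant up to $O(\delta)$. By (D.3), this window displaces the orbit by only $O(\delta^2)$.

*Step 4: the joint crossing.* The orbit $\tilde y$ therefore enters the window around $t_0$ within $O(\delta^2)$ of $y^\delta$. In this window put
$$t=t_0+\delta\tau,\qquad\tilde\sigma_i=\big(\langle a_i,\tilde y_i\rangle-c_i^\delta\big)/\delta.$$
On a fixed interval $|\tau|\le L$ containing the crossing,
$$\tilde\sigma_i'=\big\langle a_i,V_i^\rho\big(\bar x+(\varphi_j(\tilde\sigma_j)a_j)_j\big)\big\rangle+O(\delta),\qquad\tilde\sigma_i(-L)=-L\langle a_i,\nu_i\rangle+O(\delta).$$
By construction, $\sigma$ solves this initial value problem without the error terms. Hence $\tilde\sigma=\sigma+O(\delta)$ and $\varphi_i(\tilde\sigma_i)=\zeta_i+O(\delta)$. This window displaces the orbit by $\delta\Delta+O(\delta^2)$.

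Combining the windows gives
$$S_{f^\delta}(\mathsf z_f+\delta\mathsf z_\Delta)=\delta\,DS_f(\mathsf z_f)\mathsf z_\Delta+\delta M\Delta+O(\delta^2)=O(\delta^2).$$
By (D.2), $\Lambda(f^\delta)=\delta\langle p,\Delta\rangle+O(\delta^2)$. Now (D.4) yields $\langle p,\Delta\rangle=0$. ∎

### D.4 Proof of Proposition D.1

*Step 1: multipliers.* The map $C=(C_i)$ is a local diffeomorphism at $0$, with derivative $\operatorname{diag}(\langle a_i,\nu_i\rangle)$. Put $\Theta=\langle p,R\rangle\circ C^{-1}$. By Lemma D.4, $\int\Theta(u(\tau))\,d\tau=0$ for every $C^1$-small test function $u$ of mean zero.

Differentiating in mean-zero directions shows that $\nabla\Theta(u(\tau))$ is independent of $\tau$, and so equals $\nabla\Theta(0)$. Such functions $u$ attain every sufficiently small value. Thus $\Theta$ is linear near $0$.

So the polynomial $\langle p,R\rangle$ is a linear combination of the polynomials $C_i$. Comparing linear terms identifies the coefficients. Setting $\zeta=(1,\dots,1)$ and $b=DV^\rho(\bar x)^\top p$, we obtain
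$$\langle p,V^\rho(\bar x+a)-\nu\rangle=\sum_i\frac{\langle b_i,a_i\rangle}{\langle\nu_i,a_i\rangle}\,\langle a_i,V_i^\rho(\bar x+a)\rangle.\tag{D.5}$$
This holds on $\mathcal O$, and hence as an identity of rational functions of $a$.

*Step 2: the multipliers are constant.* The left side of (D.5) is a polynomial, and only the $i$-th summand can have a pole along $\langle\nu_i,a_i\rangle=0$. So this linear form divides either $\langle b_i,a_i\rangle$ or $\langle a_i,V_i^\rho(\bar x+a)\rangle$.

In the second case, $V_i^\rho$ takes all its values in $\mathbb R\nu_i$, because it does not depend on $a_i$. Invertibility of $J$ then forces $d_i=1$. In either case, $b_i=-m_i\nu_i$ for a real number $m_i$.

*Step 3: the harmonic identity.* With $x=\bar x+a$, identity (D.5) now reads
$$\sum_i\big\langle V_i^\rho(x),\,p_i+m_i(x_i-\bar x_i)\big\rangle=\langle p,\nu\rangle\qquad\text{for all }x.$$
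Evaluating at $x=0$ shows that the right side is zero. The linear terms at $0$ give $J^\top(p_i-m_i\bar x_i)_i=0$, so $p_i=m_i\bar x_i$ for all $i$.

Since $p\ne0$, we have $m\ne0$, and $\sum_im_i\langle V_i^\rho(x),x_i\rangle$ vanishes identically. As $\rho>0$, the same identity holds for $V$. Thus $m$ is a signed mass. ∎

## E Proofs of the main results

*Proof of Theorem 2(i).* Let $\mathcal G$ be the set of $h$ for which the field (A.2) has one of two properties: its linear part has an eigenvalue off the imaginary axis, or it is elliptic with a nonzero Lyapunov coefficient.

In the first case, some eigenvalue has positive real part, because the trace is zero. In the second case, Lemma C.1 applies. By Lemma A.1, $x^*$ is unstable for every $h\in\mathcal G$.

The set $\mathcal G$ is open. The first property is open. A small perturbation of an elliptic field either has the first property or remains elliptic, and $L_k$ is continuous among elliptic fields.

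To prove density, start with any $h$. Add small quadratic functions so that its Hessian satisfies Lemma B.1. If the first property fails, the field is elliptic, and after normalization we are in the setting of Appendix D.

There is no signed mass, so Proposition D.1 gives an index $k$ for which $L_k$ is a nonzero polynomial in the Taylor coefficients of the $g_i$ of orders $3,\dots,2k+2$. With the Hessians fixed, the Legendre transform gives a polynomial bijection between these coefficients and those of the restricted $h_i$. Hence arbitrarily small polynomial perturbations of the $h_i$ make $L_k\ne0$. ∎

*Proof of Theorem 2(ii).* By Proposition 1, the signed mass has no zero entry and takes both signs. By irreducibility, there is an edge $i\to j$ with $m_im_j<0$.

Normalize $H=I$. By (A.1), $J_{ji}=cJ_{ij}^\top$ with $c>0$. At learning rates $\eta$, the linear part of the dynamics is $J\operatorname{diag}(\eta_kI_{d_k})$. If $\eta_i=\eta_j=1$ and all other rates are zero, this matrix has the eigenvalue $\sqrt c\,\|J_{ij}\|>0$. An eigenvalue with positive real part persists when the other rates are small and positive.

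If only two players mix, the eigenvalue $\sqrt{c\eta_i\eta_j}\,\|J_{ij}\|$ is positive at all rates. Lemma A.1 transfers the instability to $\Gamma$. ∎

*Proof of Theorem 1.* Proposition 1 gives (a)⇔(b), and Lemma A.2 gives (b)⇒(c).

The field $v\circ Q$ is bounded and Lipschitz. As $\gamma\to0$, the iterates of (FTRL+) therefore converge to the solution of (FTRL) on bounded time intervals. This gives (c)⇒(d).

The implication (d)⇒(e) is immediate. Finally, if (a) fails, either case of Theorem 2 contradicts (e). ∎

*Proof of Corollary 1.* A regular mixed equilibrium of a bimatrix game is irreducible. If $\Gamma^*$ is rescaled zero-sum, apply Theorem 1. Otherwise, both cases of Theorem 2 give instability on an open and dense set of regularizers. ∎
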